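# The Role of the Ambient Dimension in Uniform Rates for $k$-NN Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Known finite-sample sup-norm bounds for $k$-NN regression on a $d$-dimensional manifold in $\mathbb R^D$ have a variance term of order $\sqrt{D\log n/k}$, which is uninformative once $D$ exceeds $k$. We determine when this dependence on $D$ is real. For densities bounded above and below, we find the worst-case variance term over a tubular neighborhood of the manifold, up to constants for every $d\ne5$. It is free of $D$ for $d\le4$. For $d\ge6$ it grows like $D^{(d-5)/(4d-4)}$ until it reaches $k^{-(d+3)/(3d+1)}$, and then no choice of $k$ attains the minimax rate. Adaptation also fails on the support itself if the inputs are noisy, or if the density has no upper bound and $d\ge3$. All of these failures come from the hard cutoff at the $k$-th neighbor. With smooth weights, the uniform variance term is $O(\sqrt{\log n/k})$, with an absolute constant, for every design in every Hilbert space.

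## 1 Introduction

A central argument for using $k$-nearest neighbor ($k$-NN) regression on high-dimensional data is that its accuracy depends only on the intrinsic dimension. Jiang (2019) gave a version of this statement in the sup-norm. For samples on a $d$-dimensional manifold $M\subset\mathbb R^D$, the error is uniformly bounded by the oscillation of the regression function at scale $(k/n)^{1/d}$, plus a variance term of order $\sqrt{D\log n/k}$.

The exponent of $n$ in this bound is intrinsic. However, the bound requires $k\gg D\log n$, which excludes the regime where intrinsic dimension matters most. The factor $D$ comes from a union bound over neighbor sets, so one may suspect that it is an artifact of the proof.

We show that this depends on $d$, on the density, and on where the estimator is queried. The table lists what replaces $D\log n$ in the worst case, for $k$ a fractional power of $n$.

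| Density | Queries | Dimension | Replacement for $D\log n$ |
|---|---|---|---|
| bounded above and below | on $M$ | any $d$ | $\log n$ |
| bounded above and below | near $M$ | $d\le4$ | $\log n$ |
| bounded above and below | near $M$ | $d=5$ | between $\log n$ and $\log^2n$ |
| bounded above and below | near $M$ | $d\ge6$ | $\log n+\min\{D,k^{\frac{2d-2}{3d+1}}\}^{\frac{d-5}{2d-2}}$ |
| bounded below | on $M$ | $d\le2$ | $\log n$ |
| bounded below | on $M$ | $d\ge3$ | $\min\{D,k\}$, up to a factor $\log n$ |

We also show that a change of weights removes the problem. If the weights vanish smoothly at the edge of the neighborhood, the uniform variance term involves no dimension of any kind. This gives uniform consistency for every compactly supported distribution on a Hilbert space.

## 2 Related Works and Contributions

### 2.1 Uniform Rates

Uniform consistency of $k$-NN regression in $\mathbb R^D$ goes back to Devroye (1978). The finite-sample bounds of Jiang (2019), Kpotufe (2011) and Singh and Khim (2021) pay for uniformity through the number of neighbor sets, the VC dimension of balls, and their shattering coefficient, respectively. In $\mathbb R^D$ each of these gives a factor $D$. For functional data, Kudraszow and Vieu (2013) assume bounds on the entropy of the query set. Kpotufe and Garg (2013) obtain uniform, locally adaptive bounds for kernel regression in spaces of finite metric dimension.

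Theorem 1 needs none of these quantities. Its closest antecedent is the localized complexity bound for smooth losses of Srebro, Sridharan and Tewari (2010), which carries additional logarithmic factors. We also use the perceptron covering argument, as in Zhang (2002).

### 2.2 Regression On Manifolds

Adaptation to intrinsic dimension under integrated risks is well understood (Kpotufe 2011; Reeve and Brown 2018). Queries in a tubular neighborhood are a standard model of perturbed test points, and Khoury and Hadfield-Menell (2018) study nearest neighbor classifiers in that model. To our knowledge, neither the sharp dependence on $D$ nor the suboptimality of $k$-NN in this setting was known.

Our upper bound uses chaining with brackets (Ossiander 1987). The classical entropy bounds for sets with smooth boundaries (Dudley 1974) are too large to give the right answer. We instead use the link between entropy and Gaussian small balls (Kuelbs and Li 1993), with a small-ball estimate in the manner of Talagrand (1993). The change between dimensions two and three in Theorem 5 parallels the behavior of the VC dimension of homothets of a convex body (Naszódi and Taschuk 2010).

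## 3 $k$-NN Regression With Smooth Weights

We observe $y_i=f(x_i)+\xi_i$ for $i=1,\dots,n$. The points $x_i$ lie in a subset $\mathcal X$ of a Hilbert space, and $f:\mathcal X\to\mathbb R$. Balls $B(x,t)$ are closed. The following assumption is in force throughout.

**Assumption 1 (Noise).** The $\xi_i$ are independent of each other and of the design, and $\mathbb Ee^{\lambda\xi_i}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\mathbb R$.

**Definition 1 ($k$-NN).** Let $r_k(x)$ be the $k$-th smallest of the distances $|x-x_i|$, and let $N_k(x):=\{i:|x-x_i|\le r_k(x)\}$. The estimate $f_k(x)$ is the average of $y_i$ over $N_k(x)$. Its variance term on a set of queries $\mathcal Q$ is
$$V_k(\mathcal Q):=\sup_{x\in\mathcal Q}\frac1{|N_k(x)|}\Big|\sum_{i\in N_k(x)}\xi_i\Big|.$$

**Definition 2 (Smooth $k$-NN).** Let $K(t):=(1-t^2)_+^3$. The estimate $\tilde f_k(x)$ is the weighted average of the $y_i$ with weights $K(|x-x_i|/(2r_k(x)))$. If $r_k(x)=0$, set $\tilde f_k(x):=f_k(x)$.

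We express the bias through $u_f(x,t):=\sup\{|f(x)-f(x')|:x'\in\mathcal X\cap B(x,t)\}$.

**Theorem 1 (Dimension-Free Rate).** There is an absolute constant $C$ such that, for arbitrary points $x_1,\dots,x_n$, the following holds with probability at least $1-\delta$. For all $x$ and all $h>0$, the weights $w_i=K(|x-x_i|/h)$ satisfy
$$\Big|\sum_iw_i\xi_i\Big|\le C\sigma\sqrt{\log(2n/\delta)\sum_iw_i}.\tag{1}$$
Consequently, for all $x\in\mathcal X$ and all $k\le n$,
$$|\tilde f_k(x)-f(x)|\le u_f(x,2r_k(x))+e_k,\qquad e_k:=2C\sigma\sqrt{\frac{\log(2n/\delta)}k}.$$

Since the bound holds for all $k$ at once, $k$ can be chosen by intersecting confidence intervals (Goldenshluger and Nemirovski 1997). Let $I_j:=[\tilde f_j(x)-2e_j,\tilde f_j(x)+2e_j]$, and let $\hat f(x)$ be the midpoint of the last nonempty set of the form $I_1\cap\dots\cap I_k$.

**Corollary 1.** (i) With probability at least $1-\delta$, for all $x\in\mathcal X$,
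$$|\hat f(x)-f(x)|\le6\min_k\big(u_f(x,2r_k(x))+e_k\big).$$

(ii) Suppose the $x_i$ are i.i.d. from $\mathcal P$, that $\mathcal P(B(x,R))\ge2k/n$ for all $x\in\mathcal X$, and that $k\ge4\log(n/\delta)$. With probability at least $1-2\delta$, for all $x\in\mathcal X$,
$$|\tilde f_k(x)-f(x)|\le u_f(x,6R)+e_k.$$

**Remark 1.** Let $\mathcal X$ be the support of $\mathcal P$. If $\mathcal X$ is compact and $f$ is continuous, then (ii) gives uniform consistency whenever $k/n\to0$ and $k/\log n\to\infty$. If $\mathcal P(B(x,t))\gtrsim t^d$ for small $t$ and $f$ is $\alpha$-Hölder, it gives the rate $(\log n/n)^{\alpha/(2\alpha+d)}$. This is the minimax rate in dimension $d$, including the logarithm (Stone 1982).

**Remark 2.** Inequality (1) is false for the kernel $(1-t^2)_+^a$ with $0<a<2$, which includes the Epanechnikov kernel. Take orthonormal $x_i$ and standard Gaussian noise, and put $S=\{i:\xi_i>0\}$, $x=|S|^{-1/2}\sum_{i\in S}x_i$ and $h^2=2$. Then $\sum_iw_i\xi_i$ and $\sum_iw_i$ both have order $n^{1-a/2}$.

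## 4 Regression On Manifolds

We now turn to the unweighted estimator. We choose the unit of length so that the reach, which is the inverse of the condition number, is at least one.

**Assumption 2 (Manifold).** $\mathcal X=M$ is a smooth compact $d$-dimensional submanifold of $\mathbb R^D$ without boundary, with reach at least $1$. The $x_i$ are i.i.d. with density $p_X\ge p_0>0$ with respect to the volume measure of $M$.

**Assumption 3 (Bounded density).** $p_X\le p_1$.

From here on, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $d$, $p_0$, and on $p_1$ and the Hölder exponent where these are present. **They never depend on $D$.** We write $r:=(k/n)^{1/d}$.

For $0\le s\le1/2$, let $M_s$ be the set of points within distance $s$ of $M$. Each $x\in M_s$ has a unique nearest point $\pi(x)\in M$, and the target at $x$ is $f(\pi(x))$.

**Definition 3 (Effective ambient dimension).** Let $m:=\min\{D,(sk)^{(2d-2)/(3d+1)}\}$ and
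$$D_{\rm eff}:=\begin{cases}0,&d\le4,\\ s\log^2(1+m),&d=5,\\ s\,m^{(d-5)/(2d-2)},&d\ge6.\end{cases}$$

Our main result says that $D_{\rm eff}$ is the true price of the ambient space.

**Theorem 2 (Sharp $k$-NN Rate).** (i) Suppose that Assumptions 2 and 3 hold and $C\log(n/\delta)\le k\le cn$. With probability at least $1-\delta$,
$$V_k(M_s)\le C\sigma\sqrt{\frac{\log(n/(k\delta))+D_{\rm eff}}k},$$
and $|f_k(x)-f(\pi(x))|\le u_f(\pi(x),Cr)+V_k(M_s)$ for all $x\in M_s$.

(ii) Let $d\ne5$, $D\ge d+1$ and $C\log n\le k\le cn$, and let the noise be $N(0,\sigma^2)$. There is a manifold of reach at least $1$ and volume $\asymp1$ on which, under uniform sampling, with probability at least $3/4$,
$$V_k(M_s)\ge c\sigma\sqrt{\frac{\log(n/k)+D_{\rm eff}}k}.$$
For $d=5$ this holds with $D_{\rm eff}$ omitted.

**Remark 3.** For $d=5$ the bounds differ by a factor of order at most $\sqrt{\log n}$. We do not close this gap.

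**Remark 4.** The exponents arise as follows. Divide the boundary of a neighborhood into $m$ patches, each of relative width $m^{-1/(d-1)}$. The manifold can bend in a different normal direction on each patch. A query at distance $s$ can have a component $\pm s/\sqrt m$ in every one of these directions. It can therefore move each patch in or out, independently of the others, by a relative amount $s\,m^{-1/2-2/(d-1)}$. The quantity $D_{\rm eff}$ is $m$ times this displacement.

Let $\mathcal R_n(k)$ be the worst-case median of $\sup_{x\in M_{1/2}}|f_k(x)-f(\pi(x))|$ under standard Gaussian noise. The worst case is over all $D$, all designs satisfying Assumptions 2 and 3, and all $f$ with $|f(x)-f(x')|\le|x-x'|^\alpha$, where $0<\alpha\le1$.

**Corollary 2 (Rate for Hölder functions).** Let $p_0$ be small enough and $p_1$ large enough in terms of $d$. As $n\to\infty$,
$$\min_k\mathcal R_n(k)\asymp\begin{cases}(\log n/n)^{\alpha/(2\alpha+d)},&d\le4,\\[2pt] n^{-\alpha/(\kappa\alpha+d)}\ \text{ with }\kappa=\dfrac{3d+1}{d+3}>2,&d\ge6.\end{cases}$$
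For $d=5$ the first expression is correct up to a logarithmic factor.

Thus $k$-NN attains the minimax exponent near the manifold, uniformly in $D$, if and only if $d\le5$. Smooth weights attain it for every $d$. Off the manifold $r_k(x)$ is not small, so we adjust Definition 2. Let $x_{(1)}$ be a sample point nearest to $x$, and let $\bar f_k(x)$ be the weighted average of the $y_i$ with weights
$$\big(r_k(x)^2+r_k(x_{(1)})^2-|x-x_i|^2\big)_+^3.$$

**Theorem 3 (Smooth Weights Near a Manifold).** Under the conditions of Theorem 2(i), with probability at least $1-\delta$, for all $x\in M_{1/2}$,
$$|\bar f_k(x)-f(\pi(x))|\le u_f(\pi(x),Cr)+C\sigma\sqrt{\log(n/\delta)/k}.$$

## 5 Noisy Manifolds

The lower bound above uses a specially bent manifold and queries outside the support. Neither is needed when the inputs are noisy. Consider the uniform distribution on $\mathcal X=S^d\times\rho S^{D-d-2}$. This is a round sphere with isotropic noise of length $\rho$ in the remaining coordinates.

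**Theorem 4 (Cube-Root Lower Bound).** Let $d\ge1$, $D\ge Cn$ and $k\le cn$, and let the noise $\xi_i$ be $N(0,\sigma^2)$. With probability at least $3/4$,
$$V_k(\mathcal X)\ge c\sigma k^{-1/3}\min\{1,\rho/r\}^{4/3}.$$

**Corollary 3.** Let $\sigma=1$ and $\rho=n^{-1/(2\alpha+d)}$ in this model. Over functions that are $\alpha$-Hölder with constant one, smooth $k$-NN attains the rate $(\log n/n)^{\alpha/(2\alpha+d)}$ in the sup-norm on $\mathcal X$. For every $k$, the worst-case median error of $f_k$ is
$$\gtrsim n^{-\frac{\alpha}{2\alpha+d}\cdot\frac{2\alpha+d+4}{3\alpha+d+4}}.$$

## 6 Densities Without an Upper Bound

Jiang (2019) does not make Assumption 3. Without it, the factor $D$ can be removed for queries on $M$ exactly when $M$ is a curve or a surface.

**Theorem 5.** (i) Suppose that $d\le2$, Assumption 2 holds and $C\log(n/\delta)\le k\le cn$. With probability at least $1-\delta$,
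$$V_k(M)\le C\sigma\sqrt{\log(n/\delta)/k}.$$

(ii) Let $d\ge3$, $D\ge d+2$ and $C\log n\le k\le cn$, and let the noise be $N(0,\sigma^2)$. There is a design satisfying Assumption 2, with $p_0$ depending only on $d$, such that with probability at least $3/4$,
$$V_k(M)\ge c\sigma\sqrt{\min\{D,k\}/k}.$$

In particular, for $d\ge3$ and $D\ge k$, the error can stay bounded away from zero even when $f=0$.

## 7 Proofs

### 7.1 Proofs of Theorem 1 and Corollary 1

We use Talagrand's comparison inequality (Talagrand 2014, Theorems 2.2.27 and 2.4.1; see also Vershynin 2018, Section 8.6). Let $T\subset\mathbb R^N$ be bounded and contain $0$, and let $\zeta$ be a standard Gaussian vector. Then with probability at least $1-2e^{-u}$,
$$\sup_{t\in T}|\langle\xi,t\rangle|\le C\sigma\Big(\mathbb E\sup_{t\in T}\langle\zeta,t\rangle+\sqrt u\,\sup_{t\in T}|t|\Big).\tag{2}$$
All constants in this subsection are absolute.

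**Lemma 1.** Let $\varphi_1,\dots,\varphi_N$ lie in the unit ball of a Hilbert space, and let $W(\theta):=\sum_i\langle\theta,\varphi_i\rangle_+^3$. With probability at least $1-\delta$, for all $|\theta|\le1$,
$$\Big|\sum_i\xi_i\langle\theta,\varphi_i\rangle_+^3\Big|\le C\sigma\sqrt{W(\theta)\log(2N/\delta)}.$$

*Proof.* Fix $\gamma=2^{-j}$ with $j\ge1$. Given $\theta$, start from $\theta'=0$. While some $i$ has $|\langle\theta-\theta',\varphi_i\rangle|>\gamma/4$, add $\pm(\gamma/4)\varphi_i$ to $\theta'$, using the sign of this inner product. Each step lowers $|\theta-\theta'|^2$ by at least $\gamma^2/16$, so there are at most $16/\gamma^2$ steps.

At the end, the set $S=\{i:\langle\theta',\varphi_i\rangle\ge3\gamma/4\}$ satisfies
$$\{i:\langle\theta,\varphi_i\rangle\ge\gamma\}\subseteq S\subseteq\{i:\langle\theta,\varphi_i\rangle\ge\gamma/2\}.\tag{3}$$
In particular $|S|\le8W(\theta)/\gamma^3$. As $\theta$ varies, $S$ ranges over a family $\mathcal S_j$ of at most $(2N+1)^{16/\gamma^2}$ sets, and this family does not depend on the noise.

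Let $\psi_j(t):=\min\{\max\{t,\gamma\},2\gamma\}^3-\gamma^3$. This function vanishes for $t\le\gamma$, is bounded by $7\gamma^3$, and is $12\gamma^2$-Lipschitz. Moreover $\sum_{j\ge1}\psi_j(t)=t_+^3$ for $t\le1$.

For $S\in\mathcal S_j$, let $T=\{(\psi_j(\langle\theta,\varphi_i\rangle))_{i\in S}:|\theta|\le1\}$. Its elements have norm at most $7\gamma^3\sqrt{|S|}$. By the Sudakov–Fernique inequality,
$$\mathbb E\sup_{t\in T}\langle\zeta,t\rangle\le12\gamma^2\,\mathbb E\Big|\sum_{i\in S}\zeta_i\varphi_i\Big|\le12\gamma^2\sqrt{|S|}.$$
Apply (2) with $u=\log(2^{j+1}|\mathcal S_j|/\delta)\lesssim\gamma^{-2}\log(2N/\delta)$. With probability at least $1-\delta$, for all $j$, all $S\in\mathcal S_j$ and all $\theta$,
$$\Big|\sum_{i\in S}\xi_i\psi_j(\langle\theta,\varphi_i\rangle)\Big|\lesssim\sigma\gamma^2\sqrt{|S|\log(2N/\delta)}.$$
For the set in (3), the sum on the left equals the sum over all $i$, and the right side is $\lesssim\sigma\sqrt{\gamma W(\theta)\log(2N/\delta)}$. Summing over $j$ proves the lemma. ∎

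By homogeneity, the lemma also applies when $|\theta|$ and the $|\varphi_i|$ are bounded by constants.

*Proof of Theorem 1.* We may assume that $B(x,h)$ contains a sample point $x_a$. Let $b\le2h$ be the largest distance from $x_a$ to a sample point of $B(x,h)$. The weights vanish outside $I=\{i:|x_i-x_a|\le b\}$. For $i\in I$ put $v_i=(x_i-x_a)/b$, with $v_i=0$ if $b=0$. Then
$$1-\frac{|x-x_i|^2}{h^2}=\Big(1-\frac{|x-x_a|^2}{h^2}\Big)+\frac{2b}{h^2}\langle x-x_a,v_i\rangle-\frac{b^2}{h^2}|v_i|^2.$$
This is the inner product of $\varphi_i=(1,v_i,|v_i|^2)$ with a vector of norm at most $6$. There are at most $n^2$ pairs $(a,b)$, so Lemma 1 and a union bound give (1).

For $h=2r_k(x)$, the weights sum to at least $(3/4)^3k\ge k/4$. Dividing (1) by this sum gives the second claim. If $r_k(x)=0$, use a sufficiently small $h$. ∎

*Proof of Corollary 1.* (i) Let $b_k=u_f(x,2r_k(x))$, which is nondecreasing in $k$. If $b_1>e_1$, the error is at most $b_1+3e_1\le4b_k$ for every $k$.

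Otherwise let $k^*$ be the last index with $b_k\le e_k$. Then $f(x)\in I_j$ for all $j\le k^*$, so $\hat f(x)\in I_{k^*}$ and the error is at most $4e_{k^*}$. For $k\le k^*$ this is at most $4e_k$. For $k>k^*$ it is at most $4\sqrt2\,e_{k^*+1}\le6b_k$.

(ii) Take a maximal subset of $\mathcal X$ with pairwise distances greater than $2R$. The balls of radius $R$ around its points are disjoint, so there are at most $n$ of them. By Chernoff's bound, each contains at least $k$ samples except with probability $e^{-k/4}$. Hence $\sup_{\mathcal X}r_k\le3R$ with probability at least $1-\delta$, and Theorem 1 applies. ∎

### 7.2 Proofs of Theorem 2(i) and Theorem 3

We use two standard facts about reach (Federer 1959, Theorem 4.18; Niyogi, Smale and Weinberger 2008, Sections 5 and 6). Write $T_z$ for the tangent space at $z$.

**(G1)** $M$ has reach at least $1$ if and only if $\operatorname{dist}(x'-z,T_z)\le|x'-z|^2/2$ for all $x',z\in M$.

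**(G2)** In that case, within distance $c$ of any $o\in M$, the manifold is the graph of a smooth map $g$ from a ball of $T_o$ to $T_o^\perp$. It satisfies $g(0)=0$ and $Dg(0)=0$, and $|D^2g[e,e]|\le3/2$ for unit vectors $e$. In particular, $\operatorname{vol}(M\cap B(o,t))\asymp t^d$ for $t\le c$.

**Lemma 2.** Under the conditions of Theorem 2(i), there are constants $0<a<A$ such that, with probability at least $1-\delta/2$,
$$ar\le r_k(z)\le Ar\quad\text{for all }z\in M.$$
The upper bound does not need Assumption 3.

*Proof.* The upper bound follows from (G2) and the proof of Corollary 1(ii). For the lower bound, choose $a$ so that balls of radius $2ar$ centered on $M$ have mass at most $k/(2n)$. Take an $ar$-net of $M$ of size $O(n/k)$. If $r_k(z)<ar$, then the ball of radius $2ar$ around some net point contains $k$ samples. For each net point this has probability at most $e^{-k/6}$. ∎

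**Localization.** For $x\in M_s$ and $z=\pi(x)$, put
$$F_x(x'):=|x'-x|^2-|z-x|^2=|x'-z|^2-2\langle x-z,x'-z\rangle.$$
By (G1), $\frac12|x'-z|^2\le F_x(x')\le\frac32|x'-z|^2$ on $M$. On the event of Lemma 2, the neighbors of $x$ are therefore the samples in a set
$$\{x'\in M:F_x(x')\le tr^2\},\qquad a^2/2\le t\le3A^2.\tag{4}$$
Every set of this form lies in $B(z,3Ar)$. This proves the bound on the bias.

Take an $r$-net of $M$ of size $O(n/k)$. Fix a net point $o$, and let $\mathcal B_o$ be the class of all sets (4) with $|z-o|\le r$. Parametrize $M$ near $o$ by
$$x'(v)=o+rv+r^2G(v),\qquad G(v):=g(rv)/r^2,\qquad v\in Q_0:=[-3A-2,3A+2]^d.$$
On $Q_0$, the map $G$ and its first two derivatives are bounded by constants.

Write $z=x'(v_z)$ and $x-z=r\beta+\nu$, with $\beta\in T_o$ and $\nu\in T_o^\perp$. Then $|\nu|\le s$. Since $x-z\perp T_z$, we have $r\beta=-Dg(rv_z)^\top\nu$, so $|\beta|\lesssim1$. The set (4) becomes $\{\Phi\le0\}$, where
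$$\Phi(v)=|v-v_z|^2+r^2|G(v)-G(v_z)|^2-2\langle\beta,v\rangle-t'-2\langle\nu,G(v)\rangle\tag{5}$$
and $|t'|\lesssim1$. The parameter $\lambda=(v_z,\beta,t')$ lies in a bounded subset of $\mathbb R^{2d+1}$, and $\Phi$ is $C$-Lipschitz in $\lambda$. Only $\nu$ is high-dimensional.

The Hessian of $\Phi$ is at least $(2-3s-O(r^2))I\succeq I/4$, so $\Phi$ is strictly convex. Also $\Phi(v_z)=-t$. For $\varepsilon<t/2$, convexity shows that $\{\Phi\le\varepsilon\}$ lies in the dilate of $\{\Phi\le-\varepsilon\}$ about $v_z$ by the factor $(t+\varepsilon)/(t-\varepsilon)$. It follows that, for all $\varepsilon>0$,
$$\operatorname{vol}\{v\in Q_0:|\Phi(v)|\le\varepsilon\}\lesssim\varepsilon.\tag{6}$$

**Entropy.** A bracket is a pair of sets $B^-\subseteq B^+$. It covers all sets lying between them, and its mass is $\mathcal P(B^+\setminus B^-)$. Put
$$q:=\frac{2d-2}{d+3}.$$
The next lemma is the main step. Note that $q$ crosses $1$ at $d=5$.

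**Lemma 3.** For $0<\varepsilon\le1$, the class $\mathcal B_o$ is covered by $e^{H(\varepsilon)}$ brackets of mass $O(\varepsilon k/n)$. If $d=1$ or $s=0$, then $H(\varepsilon)\lesssim\log(2/\varepsilon)$. Otherwise
$$H(\varepsilon)\lesssim\log(2/\varepsilon)+(s/\varepsilon)^q,$$
and for $\varepsilon\le\varepsilon_D:=sD^{-1/q}$ we also have
$$H(\varepsilon)\lesssim\log(2/\varepsilon)+D\big(1+\log(\varepsilon_D/\varepsilon)\big).$$

*Proof.* For $d=1$ the sets are intervals. For $s=0$, use an $\varepsilon$-net for $\lambda$ together with (6). Now let $d\ge2$ and $s>0$. Fix an integer $J\ge0$ and put $N=2^{J(d-1)}$.

*Step 1: locating the boundary.* Call a dyadic subcube of $Q_0$ *cut* if it meets both $B=\{\Phi\le0\}$ and its complement. Since $B$ is convex, $O(2^{j(d-1)})$ cubes of level $j$ are cut.

Label each child of a cut cube of level less than $J$ as inside, outside or cut. Listed in breadth-first order, the labels form a string of length $O(N)$, which we call the type of $B$. There are $e^{O(N)}$ types. The type determines the union $U$ of the cut cubes of level $J$, and it determines $B\setminus U$. Fix a type and define the seminorm
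$$\|\nu\|_U:=\sup_{v\in U}|\langle\nu,G(v)\rangle|.$$

*Step 2: a small-ball estimate.* Let $\zeta$ be a standard Gaussian vector in $T_o^\perp$, and let $\eta=3\cdot4^{-J}$. We claim that
$$\mathbb P(\|\zeta\|_U\le\eta)\ge e^{-CN}.\tag{7}$$

Consider the cut cubes of levels at most $J$, together with all dyadic descendants of those of level $J$. For such a cube $Q$ of level $j$, let $P_Q$ be the first-order Taylor polynomial of $G$ at its center. Let $Q'$ be its parent, with $P_{Q'}=0$ when $Q=Q_0$. The values of $P_Q-P_{Q'}$ at the $2^d$ corners of $Q$ are vectors of norm $O(4^{-j})$.

Suppose that every such vector $e$ satisfies
$$|\langle\zeta,e\rangle|\le4^{-J}2^{-|j-J|}.\tag{8}$$
Since $P_Q-P_{Q'}$ is affine, the same bound holds for its values throughout $Q$. Telescoping along the cubes that contain a point of $U$ then gives $\|\zeta\|_U\le\eta$.

By Šidák's inequality (Šidák 1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. At level $J-i$ there are $O(N2^{-i(d-1)})$ constraints (8), each of probability at least $c8^{-i}$. At level $J+i$ there are $O(N2^{id})$ constraints, each of probability at least $\mathbb P(|N(0,1)|\le c2^i)$. The negative logarithm of the product is therefore at most
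$$CN\sum_{i\ge0}\Big((i+1)2^{-i(d-1)}+2^{id}e^{-c4^i}\Big)\lesssim N.$$
This proves (7).

*Step 3: covering the normal vectors.* Suppose that vectors $\nu_l$ in the Euclidean unit ball are pairwise more than $2\eta/\sqrt N$ apart in $\|\cdot\|_U$. Then the sets $\sqrt N\nu_l+\{\|\cdot\|_U\le\eta\}$ are disjoint. Translating a symmetric set by a vector $b$ multiplies its Gaussian measure by at least $e^{-|b|^2/2}$. By (7), there are at most $e^{CN}$ vectors $\nu_l$.

Since $4^{-J}N^{-1/2}=N^{-1/q}$, the ball $\{|\nu|\le s\}$ splits into $e^{O(N)}$ pieces of $\|\cdot\|_U$-diameter $O(sN^{-1/q})$. Taking the least $N\ge(s/\varepsilon)^q$ gives pieces of diameter $O(\varepsilon)$.

If $\varepsilon\le\varepsilon_D$, we may instead take the least $N\ge D$. The volume bound for coverings in dimension at most $D$ then splits each piece into at most $(C\varepsilon_D/\varepsilon)^D$ pieces of diameter $O(\varepsilon)$.

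*Step 4: forming brackets.* Group the sets by their type, by the piece containing $\nu$, and by the cell of an $\varepsilon$-grid containing $\lambda$. Choose a representative $\Phi_0$ in each group. The sets in a group agree outside $U$, and their functions satisfy $|\Phi-\Phi_0|\le C\varepsilon$ on $U$. Hence the sets agree outside $\{|\Phi_0|\le C\varepsilon\}$. By (6) and Assumption 3, this region has mass $O(\varepsilon r^d)$. ∎

*Proof of Theorem 2(i).* Let $\Lambda=\log(Cn/(k\delta))$, which is at most $k$. With $m$ as in Definition 3, put $\varepsilon_m=sm^{-1/q}$. If $d=1$ or $s=0$, omit all terms involving $m$ below.

Since $m=\min\{D,(sk)^{q/(1+q)}\}$, we have $\varepsilon_m\le1$ and
$$m\le k\varepsilon_m,\quad\text{with equality if }m<D.\tag{9}$$
Let $L$ be the largest integer with
$$2^{-L}\ge\max\big\{\sqrt{\Lambda/k},\sqrt{m\varepsilon_m/k}\big\}.$$
Define $\chi(y)=y^q$ for $y\le1$ and $\chi(y)=1+\log y$ for $y>1$. For $0\le l\le L$, Lemma 3 gives
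$$H(2^{-l})\lesssim1+l+m\chi(2^l\varepsilon_m).$$
Here we used that, by (9), the case $2^l\varepsilon_m>1$ occurs only when $m=D$.

Put $u_l=C(\Lambda+l+m\chi(2^l\varepsilon_m))$. The bound $\chi(y)\le\max\{1,y\}$, together with (9) and the choice of $L$, gives $u_L\lesssim k2^{-L}$. Hence $u_l\lesssim k2^{-l}$ for all $l\le L$.

Let $\phi$ be a fixed function with values in $\{0,\pm1\}$ and $n\mathcal P(\phi\ne0)\le\mu$. By Bernstein's inequality, with probability at least $1-3e^{-u}$,
$$\Big|\sum_i\xi_i\phi(x_i)\Big|\lesssim\sigma(\sqrt{\mu u}+u),\qquad\sum_i|\xi_i\phi(x_i)|\lesssim\sigma(\mu+u).\tag{10}$$

For $B\in\mathcal B_o$, let $B_l$ be the lower set of its bracket at scale $2^{-l}$, and write
$$1_B=1_{B_0}+\sum_{l=1}^L(1_{B_l}-1_{B_{l-1}})+1_{B\setminus B_L}.$$
Apply the first part of (10) to all possible terms of index $l$, with $\mu=Ck2^{-l}$ and $u=u_l$. Bound the last term by applying the second part to the set $B^+\setminus B^-$ of each bracket at scale $2^{-L}$. The choice of $u_l$ allows a union bound over brackets, levels and net points. With probability at least $1-\delta/2$, for all $o$ and all $B\in\mathcal B_o$,
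$$\frac1{\sigma\sqrt k}\Big|\sum_i\xi_i1_B(x_i)\Big|\lesssim\sqrt k\,2^{-L}+\sum_{l\le L}\sqrt{2^{-l}u_l}\lesssim\sqrt\Lambda+\sqrt{m\varepsilon_m}+\sum_{\varepsilon_m\le2^{-l}\le1}\sqrt{s^q2^{l(q-1)}}.$$

Note that $m\varepsilon_m=s^q\varepsilon_m^{1-q}$. There are three cases.

- If $d\le4$, then $q<1$ and the last two terms are $O(1)$.
- If $d=5$, then $q=1$ and they are $O(\sqrt s\log(2m/s))=O(1+\sqrt s\log(1+m))$.
- If $d\ge6$, then $q>1$ and they are $O(\sqrt{m\varepsilon_m})$, where $m\varepsilon_m=sm^{1-1/q}=D_{\rm eff}$.

Since $|N_k(x)|\ge k$, the result follows. ∎

*Proof of Theorem 3.* On the event of Lemma 2, $ar\le r_k(x_{(1)})\le Ar$. The weights are therefore supported on a set of the form (4), which bounds the bias. In the chart at $o$ they equal $r^6(-\Phi(v_i))_+^3$, where $x_i=x'(v_i)$.

By (5), $-\Phi(v)$ is the inner product of a bounded vector with the bounded feature vector
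$$\big(1,\ v,\ G(v),\ |v|^2+r^2|G(v)|^2\big).$$
Also $-\Phi(v_i)\ge a^2$ for the $k$ nearest neighbors, so $\sum_i(-\Phi(v_i))_+^3\gtrsim k$. Condition on the design, apply Lemma 1 to the samples in each chart, and take a union bound over the charts. ∎

### 7.3 Proofs of Theorem 2(ii) and Corollary 2

We begin with three ingredients used in the lower bounds.

**Lemma 4.** Fix the design and let the noise be $N(0,\sigma^2)$. Suppose that $N\ge1$ queries in $\mathcal Q$ have neighbor sets of size exactly $k$, with pairwise symmetric differences of size at least $\mu$. With probability at least $0.9$,
$$V_k(\mathcal Q)\gtrsim\sigma\sqrt{k+\mu\log N}\big/k.$$

*Proof.* If $\mu\log N\le Ck$, a single query suffices. Otherwise, Sudakov's minoration shows that the largest of the $N$ noise sums has mean $\gtrsim\sigma\sqrt{\mu\log N}$. By Gaussian concentration, its standard deviation is at most $\sigma\sqrt k$. ∎

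On the event of Lemma 2, a fixed query almost surely has no ties at its $k$-th neighbor, because the level sets of (5) are null.

*A code.* For each sufficiently small $c'>0$ and all large $m'$, there is a set $\Omega\subset\{\pm1\}^{m'}$ of size $\lceil e^{c'm'}\rceil$ with two properties. Every word has between $0.49m'$ and $0.51m'$ positive entries. Every ordered pair of distinct words $\omega,\omega'$ has at least $m'/8$ indices with $\omega_j=1$ and $\omega'_j=-1$. Random words have these properties by Hoeffding's inequality.

*A base manifold.* Fix a smooth closed hypersurface $M^0\subset\mathbb R^{d+1}$ of reach at least $2$ that contains the unit disc of $\mathbb R^d\times\{0\}$. Let $g:\mathbb R^d\to\mathbb R^{D-d-1}$ be smooth and supported in $B(0,1/2)$, with first and second derivatives of norm at most a small constant $c$. Replace the disc by the graph of $g$. The resulting manifold $M$ has volume between $\operatorname{vol}(M^0)$ and $2\operatorname{vol}(M^0)$.

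It also has reach at least $1$. To see this, extend $g$ to $\mathbb R^{d+1}$ using a cutoff in the last coordinate. A chord of $M^0$ of length $b$ is within $b^2/4$ of a tangent vector $e$ at its starting point. The lifted chord is then within $(1/4+O(c))b^2$ of the tangent vector $(e,Dg\,e)$, so (G1) applies.

*Proof of Theorem 2(ii).* We use Lemma 2 with $\delta=0.1$. The constants $a$ and $A$ are the same for all the manifolds just described.

On $M^0$ there are $\gtrsim n/k$ points at pairwise distances greater than $2Ar$. Their neighbor sets are disjoint, so Lemma 4 gives $V_k(M^0)\gtrsim\sigma\sqrt{\log(n/k)/k}$.

It remains to treat $d\ge6$ when $D_{\rm eff}=m\varepsilon_m$ exceeds a large constant. In that case $m$ is large and $1/\varepsilon_m\le m$.

Put $m'=\lfloor m/2\rfloor\le D-d-1$ and $\ell=m^{-1/(d-1)}$. Choose smooth functions $\phi_1,\dots,\phi_{m'}:S^{d-1}\to[0,1]$ with disjoint supports. We take each to equal $1$ on a cap of area $\gtrsim1/m$, with first and second derivatives $O(\ell^{-1})$ and $O(\ell^{-2})$. Let $\psi:(0,\infty)\to[0,1]$ be smooth, compactly supported, and equal to $1$ on $[a/2,2A]$. With orthonormal vectors $\mathbf e_j\in\mathbb R^{D-d-1}$ and a small constant $c_0$, set
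$$g(u)=c_0(r\ell)^2\,\psi(|u|/r)\sum_j\phi_j(u/|u|)\,\mathbf e_j.$$
The supports are disjoint, so the first two derivatives of $g$ are $O(c_0)$, as required.

For $\omega\in\Omega$, consider the query $x_\omega=(s/\sqrt{m'})\sum_j\omega_j\mathbf e_j$. It lies at distance $s$ from $0\in M$. For $x'\in M$,
$$|x'-x_\omega|^2-s^2=|x'|^2-2\langle x_\omega,x'\rangle,\qquad|2\langle x_\omega,x'\rangle|\le\Delta:=\frac{2c_0(r\ell)^2s}{\sqrt{m'}}\asymp r^2\varepsilon_m.$$
Hence $T_\omega:=r_k(x_\omega)^2-s^2$ is within $\Delta$ of $r_k(0)^2\in[a^2r^2,A^2r^2]$. We take $c_0$ small enough that $\Delta$ and $|g|^2$ are at most $a^2r^2/10$.

Let $S_j$ be the part of $M$ where $u/|u|$ lies in the $j$-th cap and $ar/2\le|u|\le2Ar$. It is flat, and on it $2\langle x_\omega,x'\rangle=\Delta\omega_j$.

Take two distinct words, ordered so that $T_\omega\ge T_{\omega'}$, and an index with $\omega_j=1$ and $\omega'_j=-1$. A sample in $S_j$ is a neighbor of $x_\omega$ but not of $x_{\omega'}$ whenever
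$$T_{\omega'}-\Delta<|x_i|^2\le T_{\omega'}+\Delta.$$
This range contains one of the $O(1/\varepsilon_m)$ fixed intervals $(l\Delta,(l+1)\Delta]$ that lie in $[a^2r^2/2,2A^2r^2]$.

For each such interval, the points of $S_j$ whose squared norm lies in it have mass $\gtrsim r^{d-2}\Delta/m\asymp k\varepsilon_m/(nm)$. Each ordered pair of words supplies at least $m'/8$ indices $j$. By Chernoff's bound and (9), the union of the corresponding regions contains $\gtrsim k\varepsilon_m$ samples, except with probability $e^{-ck\varepsilon_m}\le e^{-cm}$.

There are $O(m|\Omega|^2)$ choices of an interval and an ordered pair. If $c'$ is small, all these events hold together with probability at least $0.95$. Lemma 4, with $\mu\asymp k\varepsilon_m$ and $\log N\asymp m$, now gives
$$V_k(M_s)\gtrsim\sigma\sqrt{m\varepsilon_m/k}=\sigma\sqrt{D_{\rm eff}/k}.\qquad∎$$

*Proof of Corollary 2.* The bias is $O(r^\alpha)$. With $D$ unrestricted, the variance term in Theorem 2 has order $\sqrt{\log(n/k)/k}$ for $d\le4$. For $d\ge6$ it has the additional term $k^{-1/\kappa}$, and for $d=5$ it is $O(\log n/\sqrt k)$. Balancing bias and variance gives the upper bounds.

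For the lower bounds, let $k_0$ balance $r^\alpha$ against the lower bound of Theorem 2(ii).

- For $k<C\log n$, take $f=0$. A single query has error $\gtrsim1/\sqrt{\log n}$.
- For $C\log n\le k\le k_0$, take $f=0$ and apply Theorem 2(ii).
- For $k>k_0$, take $f(x)=|x-o|^\alpha$ with $o\in M^0$. With high probability, fewer than $k/2$ samples lie within $cr$ of $o$. The bias at $o$ is then $\gtrsim r^\alpha$, while the noise there is $O_P(k^{-1/2})=o_P(r^\alpha)$. ∎

### 7.4 Proofs of Theorem 4 and Corollary 3

*Proof of Theorem 4.* Let $b=\lfloor c_0k^{2/3}\min\{1,\rho/r\}^{4/3}\rfloor$ for a small constant $c_0$. If $b$ is bounded by a constant, a single query suffices by Lemma 4. So assume that $b$ is large.

Write $x_i=(z_i,\rho U_i)$ and fix $o\in S^d$. For the query $x=(o,\rho\theta)\in\mathcal X$,
$$|x-x_i|^2=|o-z_i|^2+2\rho^2-2\rho^2\langle\theta,U_i\rangle.$$
Since $D\ge Cn$, the matrix with rows $U_i$ has least singular value at least $1/2$ with probability at least $0.99$. This follows by normalizing the rows of a Gaussian matrix (Vershynin 2018, Theorem 4.6.1). Every vector in $\mathbb R^n$ of norm at most $1/2$ is then of the form $(\langle\theta,U_i\rangle)_i$ with $|\theta|\le1$. Adding a vector orthogonal to all the $U_i$ makes $|\theta|=1$.

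Rank the samples by $|o-z_i|^2$. This variable has density $\asymp t^{d/2-1}$ for $t\le1$. By the usual bounds on uniform order statistics, with probability at least $0.95$ the values of ranks $k-b+1,\dots,k+b$ span an interval of length at most $Cr^2b/k$. For small $c_0$, this is less than $\rho^2/\sqrt{2b}$.

Choose any $b$ of these $2b$ samples. Prescribe $\langle\theta,U_i\rangle=1/(2\sqrt{2b})$ on them, the opposite value on the other $b$, and zero elsewhere. The neighbors of $x$ are then exactly the first $k-b$ samples and the $b$ chosen ones.

There are $e^{cb}$ such choices with pairwise symmetric differences $\gtrsim b$. Lemma 4 gives $V_k(\mathcal X)\gtrsim\sigma b/k$. ∎

*Proof of Corollary 3.* The upper bound is Corollary 1(ii) with $R=Cr+2\rho$.

For the lower bound, put $r_*=(\rho^4/n)^{1/(3\alpha+d+4)}$, which exceeds $\rho$. The bound of Theorem 4 decreases in $k$ and has order $r_*^\alpha$ at $r=r_*$. This handles $r\le r_*$. For $r>r_*$, the last case of the proof of Corollary 2, applied to $f(z,\rho U)=|z-o|^\alpha$, gives an error $\gtrsim r^\alpha$. Finally, $r_*^\alpha$ is the stated power of $n$. ∎

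### 7.5 Proof of Theorem 5

*Proof of (i).* By Lemma 2, we may assume that all $k$-NN radii on $M$ are at most a small constant $c$. We show that the sets $M\cap B(x,t)$ with $x\in M$ and $0<t\le c$ shatter no four points. Sauer's lemma then bounds the number of neighbor sets by $(n+1)^3$, and a sub-Gaussian union bound finishes the proof.

Suppose that four points are shattered. All sets in the family that meet them lie in one chart of (G2). In that chart they are strictly convex, since the squared distance from $x$ has Hessian at least $(2-O(c))I$. For $d=1$ they are intervals, which is a contradiction.

Let $d=2$. By convexity, the four points form a convex quadrilateral in the chart. Take two sets that select its two diagonals. The crossing point of the diagonals is interior to both sets. Seen from this point, the difference of their radial functions alternates in sign along the four rays to the vertices. Their boundaries therefore have at least four common points. In particular, their centers $x$ and $x'$ are distinct.

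Three of these common points lie on a circle in $\mathbb R^D$ of radius $R\le c$, in a plane $\Pi$ orthogonal to $x-x'$. Let $z$ be the vertex of their triangle with the largest angle, $\vartheta$. The two sides at $z$ have length at most $2R\sin\vartheta$. By (G1), their unit directions are within $R\sin\vartheta$ of $T_z$.

Every unit vector parallel to $\Pi$ is a combination of these two directions with coefficients at most $1/\sin\vartheta$ in absolute value. It is therefore within $2R$ of $T_z$. Both planes are two-dimensional, so the angle between them is $O(c)$. By (G2), the chord $x-x'$ also makes an angle $O(c)$ with $T_z$. For small $c$ this contradicts $x-x'\perp\Pi$. ∎

*Proof of (ii).* Let $m'=\min\{D-d-1,k\}\asymp\min\{D,k\}$. By Lemma 4 we may assume that $m'$ is large. Take the code $\Omega$ and the base manifold of Section 7.3.

For a small $b>0$, choose distinct $u_1,\dots,u_{m'}\in\mathbb R^{d-1}$ of norm $b$. This is where $d\ge3$ is used. Choose also distinct numbers $t_\omega\in(0,b)$ for $\omega\in\Omega$. For all sufficiently small $\eta>0$, there is an admissible $g$ with
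$$g(u_j,0)=\eta\,\mathbf e_j,\qquad g(0,t_\omega)=\eta\sum_j\omega_j\mathbf e_j.$$
Indeed, we can interpolate smoothly with $\eta=1$ and then scale. The corresponding points $z_j$ and $x_\omega$ of $M$ satisfy
$$|z_j-x_\omega|^2=b^2+t_\omega^2+\eta^2(m'+1)-2\eta^2\omega_j.$$
So $x_\omega$ is strictly closer to the $z_j$ with $\omega_j=1$ than to the others. This remains true for sufficiently small neighborhoods of the $z_j$.

Divide a mass of $1.9k/n$ equally among these neighborhoods. Spread the remaining mass, which is at least $1/2$, uniformly over $M$. For small $b$ and $\eta$, with probability at least $0.99$, every sample from the uniform part is farther from each $x_\omega$ than all the neighborhoods are.

Since $m'\le k$ and $c'$ is small, Chernoff's bound and a union bound give the following with probability at least $0.95$.

- For every $\omega$, the neighborhoods with $\omega_j=1$ contain between $0.9k$ and $k$ samples in total.
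- For every ordered pair $\omega\ne\omega'$, those with $\omega_j=1$ and $\omega'_j=-1$ contain at least $0.2k$ samples in total.

Thus $N_k(x_\omega)$ contains all samples in the neighborhoods with $\omega_j=1$, and at most $0.1k$ others. It follows that $|N_k(x_\omega)\setminus N_k(x_{\omega'})|\ge0.1k$. Lemma 4 gives $V_k(M)\gtrsim\sigma\sqrt{m'/k}$. ∎

**Conclusion:** Unweighted $k$-NN regression has a real dependence on the ambient dimension in the sup-norm. For bounded densities we determined its order on tubular neighborhoods for every $d\ne5$, and up to a logarithmic factor for $d=5$. Smooth weights remove the dependence for every design.
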